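# A sharp convergence condition for the nonmonotone trust region method based on the Metropolis criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, He, Yuan and Cao stated that their Metropolis trust region method satisfies $\liminf\|g_k\|=0$ under geometric cooling, if the Hessian approximations are uniformly positive definite and $\sum 1/M_k=\infty$. Here $M_k$ is one plus the running maximum of their norms. We study the method, with a safeguarded reference value, for arbitrary deterministic temperatures and arbitrary symmetric matrices. For the untruncated Metropolis test and a given nondecreasing bound on $M_k$, we obtain a series condition that is necessary and sufficient to guarantee $\liminf\|g_k\|=0$ almost surely on runs with bounded iterates and radii. The necessity proof uses indefinite matrices. For the original schedule and bounded iterates, we prove a stronger conclusion without positive definiteness or a bound on the radii. If $\sum1/M_k=\infty$, then the iterations with small gradient carry at least an explicit positive fraction of this sum. An example shows that the fraction is optimal and that the lower limit cannot be replaced by a limit.

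**Keywords:** trust region method; Metropolis criterion; nonmonotone line search; cooling schedule; unbounded Hessian approximations

**Mathematics Subject Classification:** 49M37, 65K05, 90C30

## 1. Introduction

Minimizing a smooth function without constraints is a basic task in scientific computing, and trust region methods are a standard tool for it [3]. One reason is that they ask very little of the Hessian approximations $B_k$. With $g_k$ denoting the gradient at the $k$th iterate, the classical theory [13, 16] gives $\liminf\|g_k\|=0$ under the condition

$$\sum_{k=0}^\infty\frac1{M_k}=\infty,\qquad M_k=1+\max_{0\le i\le k}\|B_i\|. \tag{1.1}$$

The same condition is used in the general frameworks of Grapiglia, Yuan and Yuan [7] and of Rieussec and Bastin [14]. Diouane, Habiboullah and Orban [4] obtained complexity bounds for growing $B_k$. These results concern monotone methods.

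Two modifications are common. Nocedal and Yuan [12] search along a rejected trial step, so that the work spent on it is not lost. Nonmonotone techniques compare the trial value with a maximum [8] or an average [18] of earlier function values. Gu and Mo [9] combined the two modifications.

Simulated annealing suggests a further relaxation, in which a poor trial step is accepted with a probability controlled by a temperature $T_k$. Trust region methods of this kind appear in [2, 11]. For line search methods with gradient-related directions, Grapiglia and Sachs [6] and Aminifard and Grapiglia [1] proved complexity bounds for vanishing relaxation terms that imitate the Metropolis rule.

The work closest to ours is that of Zhang, He, Yuan and Cao [19], who also use the acceptance probability as the averaging weight. Their Theorem 1 asserts $\liminf\|g_k\|=0$ under (1.1), a bounded level set and uniformly positive definite $B_k$. Their temperature decreases geometrically and their random threshold is bounded away from zero. After finitely many iterations, therefore, no trial value above the reference value can be accepted.

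This paper determines how often such uphill steps may be accepted before convergence is lost. Let $q_k$ be the bound on the probability of accepting one at iteration $k$ that is defined in (2.5). For the untruncated Metropolis test with ratio threshold $\tau$, it equals $e^{-\tau/T_k}$. The contributions are the following.

**A Stronger Convergence Theorem:** Let $\gamma_1<1<\gamma_2$ be the radius factors and let $\theta=\ln(1/\gamma_1)/\ln(\gamma_2/\gamma_1)$. Under assumptions that hold whenever $f$ is continuously differentiable and the iterates are bounded, Theorem 1 gives, almost surely,

$$\sum_{k<K,\ \|g_k\|<\varepsilon}\frac1{M_k}\ \ge\ \theta\sum_{k<K}\frac1{M_k}-C\Big(1+\sum_{k<K}q_k\Big).$$

The constant $C$ depends on $\varepsilon$ and on the run. The matrices may be indefinite, and the averaging weights may tend to zero. The factor $\theta$ is optimal even under the assumptions of [19] (Proposition 4.1).

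**An Exact Condition on Temperatures and Matrices:** Theorem 2 gives a joint condition on $\{T_k\}$ and a deterministic nondecreasing bound for $M_k$. It guarantees $\liminf\|g_k\|=0$ almost surely on runs with bounded iterates and radii. If it fails, then the untruncated method, with suitable indefinite matrices, almost surely fails on a strongly convex quadratic in two variables. The temperatures need not be monotone.

**Sharp Cooling Rates:** For the untruncated test and bounded iterates, (1.1) alone guarantees $\liminf\|g_k\|=0$ for all symmetric matrices if and only if $\sum e^{-\tau/T_k}<\infty$. If the matrices and radii are also bounded, every constant temperature is admissible.

Exact series conditions are familiar from Hajek's theorem on annealing [10], which concerns global minimization on a finite set and forbids fast cooling. Our condition concerns stationarity and forbids slow cooling. Its form is reminiscent of criteria for random covering [15].

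Section 2 states the algorithm. Section 3 proves the two theorems. Section 4 treats particular schedules and the optimality of $\theta$, and Section 5 concludes.

## 2. The nonmonotone trust region method

We consider the problem $\min_{x\in\mathbb R^n}f(x)$ for a continuously differentiable function $f$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Norms are Euclidean or spectral. For a symmetric matrix $B_k$, the subproblem is

$$\min_d\ m_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\Delta_k. \tag{2.1}$$

For a fixed $\kappa\in(0,\frac12]$, we require the trial step to satisfy

$$\|d_k\|\le\Delta_k,\qquad g_k^Td_k<0,\qquad Pred_k:=-m_k(d_k)\ge\kappa\|g_k\|\min\Big\{\Delta_k,\frac{\|g_k\|}{\|B_k\|}\Big\}. \tag{2.2}$$

A feasible $d$ solves (2.1) if and only if there is $\sigma\ge0$ with

$$(B_k+\sigma I)d=-g_k,\qquad B_k+\sigma I\succeq0,\qquad\sigma(\Delta_k-\|d\|)=0. \tag{2.3}$$

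The solution is unique if $B_k+\sigma I\succ0$ [3, Corollary 7.2.2]. By (2.3) and the Cauchy decrease estimate [3, Theorem 6.3.1], exact solutions satisfy (2.2) with $\kappa=\frac12$ when $g_k\ne0$.

As in [19], a reference value $R_k$ defines the ratio and the Metropolis parameter

$$r_k=\frac{R_k-f(x_k+d_k)}{Pred_k},\qquad p_k=\min\big\{1,\ e^{-(\tau-r_k)/T_k}\big\}. \tag{2.4}$$

**Algorithm 2.1.**

**Step 0.** Choose $x_0$, a finite $\Delta_0>0$, $\Delta_{\max}\in[\Delta_0,\infty]$, $v\in(1,\infty]$, $\lambda,\delta\in(0,1)$, $0<\tau\le\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, and a deterministic sequence $T_k>0$. Set $R_0=f_0$ and $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Choose a symmetric matrix $B_k$ and a step $d_k$ satisfying (2.2).

**Step 3.** Evaluate (2.4). Draw $l_k$ uniformly from $[e^{-v},e^{-1/v}]$, independently of the past. For $v=\infty$, this interval is $[0,1]$.

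**Step 4.** If $p_k\ge l_k$, accept the trial step and set $x_{k+1}=x_k+d_k$. Otherwise set $x_{k+1}=x_k+\lambda^id_k$, where $i\ge0$ is the least integer with

$$f(x_k+\lambda^id_k)\le R_k+\delta\lambda^ig_k^Td_k.$$

**Step 5.** Set

$$\Delta_{k+1}=\begin{cases}\gamma_1\Delta_k,& r_k\le\eta_1,\\ \min\{\gamma_2\Delta_k,\Delta_{\max}\},& r_k\ge\eta_2,\\ \Delta_k,&\text{otherwise.}\end{cases}$$

**Step 6.** Set $R_{k+1}=\max\{f_{k+1},\,(1-p_k)R_k+p_kf_{k+1}\}$, increase $k$ by one, and return to Step 1.

We call a trial step *uphill* if $r_k<0$. Define the independent events $A_k$ and their probabilities by

$$A_k=\{l_k<e^{-\tau/T_k}\},\qquad q_k=\mathbb P(A_k). \tag{2.5}$$

The case $v=\infty$ is the untruncated Metropolis test, for which $q_k=e^{-\tau/T_k}$.

**Remark 2.1.** The method of [19] has $v<\infty$, $\Delta_{\max}=\infty$ and $T_k=\beta^kT_0$ with $0<\beta<1$. Thus $q_k=0$ for all large $k$. It also omits the maximum in Step 6, which matters only after an accepted uphill step. Without the maximum, such a step gives $R_{k+1}<f_{k+1}$, and the next line search need not terminate. Remark 3.2 shows that Theorem 1 also covers the unmodified method whenever that method is defined.

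## 3. Convergence analysis

We consider only runs that do not stop, since the other runs end at a stationary point. Let $M_k$ be as in (1.1), and put

$$u_k=\max\{R_{k+1}-R_k,0\},\qquad \omega(t)=\sup_k\sup_{\|s\|\le t}\|\nabla f(x_k+s)-g_k\|,\qquad\theta=\frac{\ln(1/\gamma_1)}{\ln(\gamma_2/\gamma_1)}.$$

The following assumptions refer to an individual run.

**Assumption 3.1.** *The sequence $\{f_k\}$ is bounded below, and $\omega(t)\to0$ as $t\downarrow0$.*

**Assumption 3.2.** *The sequence $\{u_k\}$ is bounded.*

**Lemma 3.1.** *Algorithm 2.1 is well defined, and the following statements hold.*

*(a) $f_k\le R_k\le\max\{R_0,f_1,\dots,f_k\}$.*

*(b) If $r_k\ge\tau$, then $R_{k+1}=f_{k+1}\le R_k-\tau Pred_k$.*

*(c) If $u_k>0$, then an uphill step is accepted, $A_k$ occurs, and $u_k=f(x_k+d_k)-R_k$.*

*Proof.* Part (a) follows from Step 6 by induction. The line search terminates because $f_k\le R_k$, $g_k^Td_k<0$ and $\delta<1$. If $r_k\ge\tau$, then $p_k=1$, which gives (b).

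If $u_k>0$, then $f_{k+1}>R_k$ and $R_{k+1}=f_{k+1}$. The line search cannot produce such a value, so the trial step was accepted with $r_k<0$. Hence $l_k\le p_k<e^{-\tau/T_k}$. □

**Remark 3.1.** Both assumptions hold if $\{x_k\}$ is bounded. Assumption 3.1 also holds if $f$ is bounded below and $\nabla f$ is uniformly continuous on $\mathbb R^n$. In that case, $\Delta_{\max}<\infty$ implies Assumption 3.2, since $u_k\le\omega(\Delta_{\max})\Delta_{\max}<\infty$. Finally, if $\sum q_k<\infty$, then Assumption 3.2 holds almost surely by the Borel–Cantelli lemma.

The usual lower bound on the radius involves the smallest gradient norm encountered so far. We need a bound that involves only the current gradient.

**Lemma 3.2.** *Let Assumption 3.1 hold and let $\varepsilon>0$. There is $c\in(0,\varepsilon]$ such that $\Delta_k\ge c/M_k$ whenever $\|g_k\|\ge\varepsilon$.*

*Proof.* Put $\Gamma=1/\gamma_1+1/(\gamma_2-1)>1$. Choose $c\in(0,\Delta_0]$ with

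$$\omega(\Gamma c)+\tfrac12\Gamma c\le\tfrac12\kappa(1-\eta_2)\varepsilon. \tag{3.1}$$

Then $\Gamma c\le\varepsilon/2$ and $\omega(\Gamma c)\le\varepsilon/2$.

Suppose that $\|g_k\|\ge\varepsilon$ and $\Delta_k<c/M_k$. We show by backward induction that $\Delta_j=\gamma_2^{\,j-k}\Delta_k$ for $0\le j\le k$. Let $j<k$, and assume the formula for the indices $j+1,\dots,k$. Since $\Delta_j\le\Delta_{j+1}/\gamma_1\le\Delta_k/\gamma_1$, we have

$$\|x_k-x_j\|\le\sum_{i=j}^{k-1}\Delta_i\le\Gamma\Delta_k\le\frac{\Gamma c}{M_j}.$$

It follows that $\|g_j\|\ge\varepsilon/2$ and $\Delta_j\le\Gamma c/M_j\le\|g_j\|/M_j$. By (2.2), $Pred_j\ge\kappa\varepsilon\Delta_j/2$. Using $R_j\ge f_j$ and (3.1), we obtain

$$(1-r_j)Pred_j\le f(x_j+d_j)-f_j-m_j(d_j)\le\big(\omega(\Gamma c)+\tfrac12\Gamma c\big)\Delta_j\le(1-\eta_2)Pred_j.$$

Thus $r_j\ge\eta_2$. Since $\Delta_{j+1}<c\le\Delta_{\max}$, Step 5 gives $\Delta_{j+1}=\gamma_2\Delta_j$, and the induction is complete.

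For $j=0$, we get $\Delta_0\le\Delta_k<c\le\Delta_0$, a contradiction. □

The next lemma is a quantitative form of Powell's counting argument [13], valid on any interval of iterations. It uses no decrease from the line search, so it needs no lower bound on $p_k$. Write $\ln^+y=\max\{\ln y,0\}$.

**Lemma 3.3.** *In the setting of Lemma 3.2, for all integers $0\le a<b$,*

$$\sum_{\substack{a\le k<b\\ \|g_k\|<\varepsilon}}\frac1{M_k}\ \ge\ \theta\sum_{k=a}^{b-1}\frac1{M_k}-\frac{R_a-R_b+\sum_{k=a}^{b-1}u_k}{\tau\kappa\varepsilon c}-\frac{1+\ln^+\!\big(\Delta_a/(\gamma_1c)\big)}{\ln(\gamma_2/\gamma_1)}. \tag{3.2}$$

*Proof.* Split the indices $a\le k<b$ with $\|g_k\|\ge\varepsilon$ into the set $J_1$, where $r_k\ge\tau$, and the set $J_2$, where $r_k<\tau$. Let $W_1$, $W_2$ and $W$ be the sums of $1/M_k$ over $J_1$, over $J_2$ and over all $a\le k<b$.

(1) For $k\in J_1$, Lemmas 3.1 and 3.2 give $R_k-R_{k+1}\ge\tau\kappa\varepsilon c/M_k$. For every other $k$, we have $R_k-R_{k+1}\ge-u_k$. Therefore

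$$\tau\kappa\varepsilon c\,W_1\le R_a-R_b+\sum_{k=a}^{b-1}u_k.$$

(2) Define

$$V(\Delta,M)=\frac1M\Big(1+\ln^+\frac{\Delta M}{\gamma_1c}\Big),\qquad V_k=V(\Delta_k,M_k).$$

The function $(1+\ln^+y)/y$ is nonincreasing for $y>0$, so $V$ is nonincreasing in $M$. Hence, for every $k$,

$$V_{k+1}\le V(\Delta_{k+1},M_k)\le V_k+\frac{\ln\gamma_2}{M_k}.$$

For $k\in J_2$, we have $\Delta_{k+1}=\gamma_1\Delta_k$ and $\Delta_kM_k\ge c$. This gives the better bound $V_{k+1}\le V_k+(\ln\gamma_1)/M_k$. Summing, we find

$$0\le V_b\le V(\Delta_a,1)+(W-W_2)\ln\gamma_2+W_2\ln\gamma_1.$$

Thus $W_2\le(1-\theta)W+V(\Delta_a,1)/\ln(\gamma_2/\gamma_1)$.

The left side of (3.2) equals $W-W_1-W_2$, and the lemma follows. □

**Theorem 1.** *Put $S_K=\sum_{k<K}1/M_k$ and $Q_K=\sum_{k<K}q_k$. Almost surely, if the run satisfies Assumptions 3.1 and 3.2, then for each $\varepsilon>0$ there is a finite $C$, depending on $\varepsilon$ and on the run, such that*

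$$\sum_{k<K,\ \|g_k\|<\varepsilon}\frac1{M_k}\ \ge\ \theta S_K-C(1+Q_K)\qquad\text{for all }K\ge1. \tag{3.3}$$

*If, in addition, $S_K/(1+Q_K)$ is unbounded, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Let $N_K$ be the number of events among $A_0,\dots,A_{K-1}$ that occur. If $\sum q_k<\infty$, then $N_K$ is almost surely bounded. Otherwise, independence gives $N_K/Q_K\to1$ almost surely [5, Section 2.3]. In both cases, $N_K/(1+Q_K)$ is almost surely bounded.

By Lemma 3.1, $\sum_{k<K}u_k\le N_K\sup_ku_k$ and $R_K\ge\inf_kf_k$. Now (3.2) with $a=0$ and $b=K$ gives (3.3). If $S_K/(1+Q_K)$ is unbounded, then the left side of (3.3) is unbounded for every $\varepsilon>0$. Hence $\|g_k\|<\varepsilon$ infinitely often. □

**Remark 3.2.** Consider a run of the unmodified method of [19] in which all line searches terminate. Once $vT_k<\tau$, every iteration gives $f_{k+1}\le R_k$, and hence $f_{k+1}\le R_{k+1}\le R_k$. The rest of the run is therefore a run of Algorithm 2.1 with $u_k=0$. The proofs above remain valid for any $R_0\ge f_0$ and any nondecreasing sequence $M_k\ge1+\|B_k\|$. Under Assumption 3.1 alone, they give

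$$\sum_{k<K,\ \|g_k\|<\varepsilon}\frac1{M_k}\ge\theta S_K-C.$$

The analysis in [19] takes place in a bounded set, where Assumption 3.1 is automatic. This inequality thus strengthens [19, Theorem 1] and removes its positive definiteness assumption. It also closes a gap: the last step of the proof in [19] yields only $\sum p_k/M_k<\infty$, and $p_k$ has no positive lower bound.

**Remark 3.3.** Suppose that $f$ is bounded below and $\nabla f$ is Lipschitz continuous. Then (3.1) allows $c$ to be proportional to $\varepsilon$ for small $\varepsilon$. If $\|g_k\|\ge\varepsilon$ for all $k<K$, then (3.2) gives $S_K=O\big(\varepsilon^{-2}(1+\sum_{k<K}u_k)\big)$. For $\sum q_k<\infty$ and $M_k=O(k^a)$ with $0\le a<1$, we obtain $K=O(\varepsilon^{-2/(1-a)})$ almost surely, with a constant depending on the run. This is the order found in [4] for monotone methods.

Theorem 1 compares descent and ascent on average. When the radii are bounded, it is enough that sufficiently long intervals without ascent keep occurring. This observation leads to an exact condition.

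Fix a deterministic nondecreasing sequence $\mu_k\ge2$, which will bound $M_k$, and put $s_k=\sum_{i<k}1/\mu_i$. The condition is

$$\sum_{k=0}^\infty\ \frac1{\mu_k}\prod_{i:\ s_k\le s_i<s_k+H}(1-q_i)=\infty\qquad\text{for every }H>0. \tag{3.4}$$

It implies $\sum1/\mu_k=\infty$, and it is equivalent to this when $\sum q_k<\infty$. For integers $j\ge0$ and $H\ge1$, define

$$I(j,H)=\{i: j\le s_i<j+H\},\qquad\pi(j,H)=\prod_{i\in I(j,H)}(1-q_i).$$

**Lemma 3.4.** *Suppose that $s_k\to\infty$. Then*

$$H-\tfrac12\le\sum_{i\in I(j,H)}\frac1{\mu_i}\le H+\tfrac12. \tag{3.5}$$

*Moreover, (3.4) holds if and only if $\sum_j\pi(j,H)=\infty$ for every integer $H\ge1$.*

*Proof.* The increments of $s_k$ are at most $\frac12$. The first index in $I(j,H)$ therefore has $s_i\in[j,j+\frac12)$, and the first index after this set has $s_i\in[j+H,j+H+\frac12)$. This proves (3.5).

For $k\in I(j,1)$ and an integer $H\ge2$, the product in (3.4) lies between $\pi(j,H+1)$ and $\pi(j+1,H-1)$. Multiply by $1/\mu_k$, sum over $k\in I(j,1)$ using (3.5), and then sum over $j$. Since all the products are nonincreasing in $H$, the equivalence follows. □

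To prove necessity, we need matrices that produce prescribed steps.

**Lemma 3.5.** *Let $G=-g^Td>0$ and*

$$B(g,d)=\frac{gg^T}{G}+I-\frac{dd^T}{\|d\|^2}.$$

*Then $B(g,d)$ is positive definite and $\|B(g,d)\|\le\|g\|^2/G+1$. Suppose also that $\|d\|\le\Delta$, $\sigma\ge0$ and $\sigma(\Delta-\|d\|)=0$. Then $d$ is the unique solution of (2.1) with gradient $g$, matrix $B(g,d)-\sigma I$ and radius $\Delta$. Its predicted reduction is $(G+\sigma\|d\|^2)/2$.*

*Proof.* The matrix is the sum of two positive semidefinite matrices with kernels $g^\perp$ and $\mathbb Rd$. These kernels meet only at $0$, because $g^Td\ne0$. The norm bound is the triangle inequality. Since $B(g,d)d=-g$, the remaining claims follow from (2.3) and substitution in (2.1). □

**Lemma 3.6.** *Suppose that (3.4) fails, and that either $v=\infty$ or $\limsup T_k<\tau v$. Let $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$. There are a point $x_0$, a constant $\Lambda$ and a rule for choosing $B_k$ from the past, with $\|B_k\|\le\Lambda\mu_k$, for which the following holds. If (2.1) is solved exactly, then the iterates and radii are bounded and $\inf_k\|g_k\|>0$ almost surely.*

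*Proof.* We make every descent small and offer a large uphill step at selected iterations.

(1) *Selection of the iterations.* For $\zeta>0$, put

$$A_k'=\{l_k\le e^{-(\tau+\zeta/\mu_k)/T_k}\},\qquad q_k'=\mathbb P(A_k').$$

With $y=\tau/T_k$, we have

$$e^{-y}-e^{-y(1+\zeta/(\tau\mu_k))}\le\frac{\zeta}{\tau\mu_k}\,ye^{-y}\le\frac{\zeta}{\tau\mu_k}(1-e^{-y}).$$

If $v=\infty$, then $1-e^{-y}=1-q_k$. In the other case, $l_k$ has a fixed bounded density, and $1-q_k$ is bounded away from zero for large $k$. In both cases, we can fix $\zeta>0$ such that $q_k-q_k'\le(1-q_k)/\mu_k$ for all large $k$. Then

$$1-q_k'\le(1-q_k)e^{1/\mu_k}\qquad\text{for all large }k. \tag{3.6}$$

Choose an integer $N\ge2$ with $\gamma_1\gamma_2^{N-1}\ge1$, and divide the indices into consecutive groups of $N$. In each group, *mark* one index at which $q_k'$ is largest.

(2) *Choice of the matrices.* Put

$$R_*=\tfrac18\gamma_1^4\Delta_0^2,\qquad\bar R=R_*+\tfrac12\gamma_2^2\Delta_0^2,\qquad G_k=\frac{R_*f_k}{\bar R\mu_k},$$

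and choose $x_0$ with $f_0=R_*$. We maintain the properties

$$0<f_k\le R_k\le\bar R,\qquad \big(R_k=f_k\ \text{ or }\ R_k\le R_*\big),\qquad\gamma_1^2\Delta_0\le\Delta_k\le\gamma_2\Delta_0. \tag{3.7}$$

They imply $G_k\le f_k/\mu_k$, $G_k\le R_*/2$, $R_k-f_k\le R_*$ and $\Delta_k^2\ge8R_*$. Recall that $g_k=x_k$. Since $G_k^2/\|x_k\|^2\le G_k$, there is a vector $d_k\in\mathbb R^2$ with $g_k^Td_k=-G_k$ and with any prescribed squared length that is at least $G_k$.

*Case 1: $k$ is marked and $R_k\le R_*$.* Take $\|d_k\|=\Delta_k$ and $B_k=B(g_k,d_k)-(\mu_k/\zeta)I$. By Lemma 3.5, $d_k$ solves (2.1) and $Pred_k\ge\mu_k\Delta_k^2/(2\zeta)$. Furthermore,

$$4R_*\le f(x_k+d_k)=f_k-G_k+\tfrac12\Delta_k^2\le R_k+\tfrac12\Delta_k^2\le\bar R.$$

Hence $-\zeta/\mu_k\le r_k<0$. The radius is reduced, and the step is accepted whenever $A_k'$ occurs. Acceptance gives $R_{k+1}=f_{k+1}\in[4R_*,\bar R]$. Rejection gives $R_{k+1}\le R_k\le R_*$.

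*Case 2: all other iterations.* Let $r=\eta_2$ if $\Delta_k<\Delta_0$, and let $r=(\eta_1+\eta_2)/2$ otherwise. Take

$$\|d_k\|^2=2(R_k-f_k)+(2-r)G_k\in[G_k,3R_*],\qquad B_k=B(g_k,d_k).$$

By Lemma 3.5, $d_k$ solves (2.1) and $Pred_k=G_k/2$. Since $f(x_k+d_k)=R_k-rG_k/2$, we have $r_k=r>\eta_1$. The step is accepted, $R_{k+1}=f_{k+1}<R_k$, and the radius is not reduced.

In both cases, $x_{k+1}=x_k+\alpha d_k$ with $0<\alpha\le1$. Convexity gives

$$f_{k+1}\ge f_k-G_k\ge(1-1/\mu_k)f_k\ge e^{-2/\mu_k}f_k. \tag{3.8}$$

The first two properties in (3.7) are therefore preserved.

The radius grows only when it is below $\Delta_0$, so it never exceeds $\gamma_2\Delta_0$. Each group contains at most one reduction. If some radius in a group is at least $\Delta_0$, then the next group starts with a radius of at least $\gamma_1\Delta_0$. Otherwise the group contains at least $N-1$ iterations with $r_k=\eta_2$. By the choice of $N$, the next group then starts with a radius no smaller than that at the start of the current group. Every group thus starts with a radius of at least $\gamma_1\Delta_0$, which proves the last property in (3.7).

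The iterates and radii are bounded by (3.7). Lemma 3.5 gives $\|B_k\|\le\Lambda\mu_k$ with $\Lambda=2\bar R/R_*+1+1/\zeta$.

(3) *A lower bound on the gradient.* If $\{s_k\}$ is bounded, then (3.8) already gives $\inf f_k>0$. Assume now that $s_k\to\infty$. We have

$$k\text{ is marked and }A_k'\text{ occurs}\quad\Longrightarrow\quad f_{k+1}\ge R_*/2. \tag{3.9}$$

Indeed, if $R_k\le R_*$, this follows from Case 1. Otherwise $f_k=R_k>R_*$, and (3.8) applies.

By Lemma 3.4, there is an integer $H\ge1$ with $\sum_j\pi(j,H)<\infty$. Put $H'=N(H+2)$. Let $F_j$ be the event that $A_k'$ fails for every marked $k\in I(j,H')$.

Within a group, $s_i$ varies by at most $N/2$. Every group that meets $I(j+N,NH)$ is therefore contained in $I(j,H')$. At a marked index, $1-q_k'$ is at most the geometric mean of the values $1-q_i'$ in its group. For large $j$, independence, (3.5) and (3.6) give

$$\begin{aligned}\mathbb P(F_j)&\le\prod_{i\in I(j+N,NH)}(1-q_i')^{1/N}\le e^{H+1}\prod_{t=0}^{N-1}\pi(j+N+tH,H)^{1/N}\\&\le e^{H+1}\sum_{t=0}^{N-1}\pi(j+N+tH,H).\end{aligned}$$

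These probabilities are summable, so almost surely only finitely many $F_j$ occur.

For such an outcome and any large $i$, take $j=\lfloor s_i\rfloor-H'$. There is a marked $k\in I(j,H')$ for which $A_k'$ occurs. It satisfies $k<i$ and $s_i-s_k\le H'+1$. By (3.8) and (3.9),

$$\|g_i\|^2=2f_i\ge R_*e^{-2(H'+1)}.$$

The finitely many earlier gradients are nonzero by (3.7). □

**Theorem 2.** *Let $\{T_k\}$ be any deterministic positive sequence, and let $\mu_k\ge2$ be deterministic and nondecreasing.*

*(i) Suppose that (3.4) holds. Let $f$ be any continuously differentiable function, and let $B_k$ and $d_k$ be chosen in any way allowed by Algorithm 2.1. Then, almost surely,*

$$\sup_k\Big(\|x_k\|+\Delta_k+\frac{M_k}{\mu_k}\Big)<\infty\quad\Longrightarrow\quad\liminf_{k\to\infty}\|g_k\|=0.$$

*Boundedness of $\{x_k\}$ may be replaced by Assumption 3.1 together with $\sup_kf_k<\infty$.*

*(ii) Suppose that (3.4) fails, and that either $v=\infty$ or $\limsup T_k<\tau v$. Then there are a strongly convex quadratic on $\mathbb R^2$, a starting point and a rule for choosing symmetric matrices $B_k$ from the past with the following property. If the subproblems are solved exactly, then $M_k\le\mu_k$, the iterates and radii are bounded, and $\inf_k\|g_k\|>0$ almost surely.*

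*Proof.* (i) Let $E(j,H)$ be the event that no $A_i$ with $i\in I(j,H)$ occurs. Its probability is $\pi(j,H)$. Fix an integer $H\ge1$. By Lemma 3.4, the sum of $\pi(j,H)$ diverges over some residue class of $j$ modulo $H$. Within this class the sets $I(j,H)$ are disjoint, so the events are independent. By the second Borel–Cantelli lemma, almost surely, for every integer $H\ge1$, infinitely many $E(j,H)$ occur.

Fix such an outcome, suppose that the run satisfies the boundedness hypotheses, and let $\varepsilon>0$. Then $\{R_k\}$ and $\{\Delta_k\}$ are bounded, and $M_k\le C_0\mu_k$ for some $C_0$. When $E(j,H)$ occurs, Lemma 3.1 gives $u_i=0$ for all $i\in I(j,H)$. From (3.2) and (3.5), we obtain

$$\sum_{k\in I(j,H),\ \|g_k\|<\varepsilon}\frac1{M_k}\ge\frac{\theta H}{2C_0}-C_1,$$

where $C_1$ does not depend on $j$ or $H$. Choose $H>2C_0C_1/\theta$. Infinitely many of the sets $I(j,H)$ then contain an index with $\|g_k\|<\varepsilon$. Since $\varepsilon$ is arbitrary, $\liminf\|g_k\|=0$.

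(ii) Multiply the function and the matrices of Lemma 3.6 by $1/(2\Lambda)$. This does not change the trial steps, the ratios or the outcomes of the line searches. It gives $M_k\le1+\mu_k/2\le\mu_k$. □

**Corollary 3.1.** *Suppose that $v=\infty$ or $\limsup T_k<\tau v$. The following statements are equivalent.*

*(a) $\sum q_k<\infty$.*

*(b) For every continuously differentiable $f$, every starting point and every admissible choice of matrices and steps, almost surely, boundedness of $\{x_k\}$ and (1.1) imply $\liminf\|g_k\|=0$.*

*Proof.* Theorem 1 and Remark 3.1 show that (a) implies (b).

Suppose that $\sum q_k=\infty$. Partition the indices into consecutive finite intervals $J_0,J_1,\dots$ of nondecreasing lengths, with $|J_0|\ge2$ and $\sum_{i\in J_j}q_i\ge j$. Put $\mu_i=|J_j|$ for $i\in J_j$. Then $\sum1/\mu_i=\infty$, $I(j,1)=J_j$ and $\pi(j,1)\le e^{-j}$. By Lemma 3.4, (3.4) fails. The example in Theorem 2(ii) satisfies (1.1) and contradicts (b). □

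## 4. Examples

We first evaluate (3.4) for common schedules. We then show that the factor $\theta$ in Theorem 1 cannot be increased.

**Corollary 4.1.** *Let $v=\infty$, $s_k\to\infty$ and $h_k=-\ln(1-e^{-\tau/T_k})$. Condition (3.4) holds if $\mu_kh_k/\ln s_k\to0$. It fails if $\liminf\mu_kh_k/\ln s_k>0$.*

*Proof.* We have $-\ln\pi(j,H)=\sum_{i\in I(j,H)}(\mu_ih_i)/\mu_i$. In the first case, (3.5) gives $\pi(j,H)=j^{-o(1)}$ for each $H$. In the second case, there is $b>0$, independent of $H$, such that $\pi(j,H)\le j^{-bH}$ for large $j$. Lemma 3.4 completes the proof. □

Note that $\ln(T_k/\tau)\le h_k\le\ln(1+T_k/\tau)$, that $h_k\ge q_k$, and that $h_k\sim q_k$ when $q_k\to0$. These facts give Table 1.

**Table 1.** Condition (3.4) for $v=\infty$. The bounds are for large $k$, and $b>0$ is arbitrary.

| Order of $\mu_k$ | (3.4) holds if | (3.4) fails if |
|---|---|---|
| $1$ | $T_k\le k^{o(1)}$ | $T_k\ge k^b$ |
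| $k^a$, $0<a<1$ | $e^{-\tau/T_k}=o(k^{-a}\ln k)$ | $e^{-\tau/T_k}\ge b\,k^{-a}\ln k$ |
| $k$ | $e^{-\tau/T_k}=o(k^{-1}\ln\ln k)$ | $e^{-\tau/T_k}\ge b\,k^{-1}\ln\ln k$ |

In particular, if $\mu_k$ has order $k^a$ with $0<a\le1$, then the logarithmic schedule $T_k=b/\ln(k+2)$ satisfies (3.4) exactly when $b\le\tau/a$.

For the standard monotone method, a positive ratio threshold and bounded matrices give $\|g_k\|\to0$ [3, Theorem 6.4.6]. Yuan [17] showed that this can fail when the threshold is zero. The next example shows that it can fail for the method of [19] although $\tau>0$. The cause is that very small weights $p_k$ leave the reference value almost unchanged while the line search moves the iterate.

**Proposition 4.1.** *Let $v<\infty$, $T_k=\beta^kT_0$ with $0<\beta<1$, $\Delta_{\max}=\infty$, $\Delta_0=25$ and $\lambda=\delta=\frac12$. There is $f\in C^\infty(\mathbb R^2)$, with bounded Hessian and bounded level sets, that has the following property. For every $\theta'>\theta$, there is a run with exact subproblem solutions and with matrices from a finite set of positive definite matrices, in which no uphill step is accepted and*

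$$\liminf_{K\to\infty}\frac1K\,\#\{k<K:\|g_k\|<6\}\le\theta'.$$

*The run does not depend on the random numbers $l_k$.*

*Proof.* Let $f(a,b)=\frac12(a^2-b^2)+\chi(a,b)b^2$. Here $\chi$ is smooth, vanishes on the ball of radius $20$ about the origin, and equals $1$ outside the ball of radius $21$. Put

$$y=(-5,2),\qquad z=(3,6),\qquad\bar z=(-3,6).$$

Then $f(y)=\frac{21}2$ and $f(z)=f(\bar z)=-\frac{27}2$. Let $\nu=\ln\gamma_2/\ln(1/\gamma_1)$, so that $\theta=1/(1+\nu)$. Fix $0<\xi<\min\{1,\nu\}$ and put $\rho=(4/5)^{\xi/3}$. Since $1/T_k$ grows geometrically, there is $k_0$ such that

$$e^{-\tau/T_k}<e^{-v},\qquad32\sum_{i\ge k}e^{-\tau/T_i}\le5(4/5)^{2k}\qquad(k\ge k_0). \tag{4.1}$$

(1) *Six moves.* We use the trial steps in Table 2 with the matrices $B(g,d)$ of Lemma 3.5. Thus $Pred=-g^Td/2$.

**Table 2.** The moves at scale $1$.

| Move | $x$ | $d$ | $g^Td$ | $f(x+d)$ | Reference value | Next point |
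|---|---|---|---|---|---|---|
| 1 | $y$ | $-(1-\rho)y$ | $-21(1-\rho)$ | $10.5\rho^2$ | $R=10.5$ | $\rho y$ |
| 2 | $y$ | $(16,8)$ | $-96$ | $10.5$ | $R=10.5$ | $z$ |
| 3 | $z$ | $(-13.5,3)$ | $-58.5$ | $14.625$ | $0\le R\le14$ | $\frac54\bar z$ |
| 4 | $z$ | $(-12,0)$ | $-36$ | $22.5$ | $0\le R\le14$ | $\bar z$ |
| 5 | $z$ | $(-10.8,-2.4)$ | $-18$ | $23.94$ | $0\le R<20$ | $\frac45\bar z$ |
| 6 | $z$ | $(-9.25,-3.5)$ | $-6.75$ | $16.40625$ | $R\ge20$ | $\frac54y$ |

Moves 1 and 6 have $r_k>1$. They are accepted, multiply the radius by $\gamma_2$, and give $R_{k+1}=f_{k+1}$.

Moves 2–5 have $r_k\le0$. For $k\ge k_0$, they are rejected by (4.1) and multiply the radius by $\gamma_1$. The line search refuses $i=0$ and takes $i=1$, since in each of these rows $f(x+d/2)\le R+g^Td/4$.

Each move may be reflected in the second coordinate axis, and we do not distinguish a point from its reflection below. A move may also be made at a scale $t\in(0,\frac54]$, with vectors multiplied by $t$ and values by $t^2$. All trial points then lie in the ball of radius $20$, and all steps are shorter than $25$. Since $B(tg,td)=B(g,d)$, only finitely many matrices occur.

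(2) *The cycles.* Start from $x_0=(-10,\frac43)$ with $B_0=2I$. Then $r_0>1$, $x_1=y$ and $R_1=f(y)$. A cycle begins at a point $ty$ with $0<t\le1$ and $R=f(ty)$. For a large integer $N\ge k_0$, it consists of the following stages.

- Make move 1 exactly $N$ times, reaching the scale $t_1=\rho^Nt$.
- Make move 2 once.
- Make move 3 exactly $m$ times, where $m$ is least with $(5/4)^mt_1\ge1$.
- Make move 4 exactly $\lfloor(\nu-\xi)N\rfloor$ times.
- Make move 5 as long as $R$ is less than $20$ times the square of the current scale.
- Make move 6 once.

We check the conditions on $R$. No move multiplies the scale by less than $4/5$. If move 2 is made at iteration $k$, we therefore have $t_1\ge(4/5)^k$ and $R_k=\frac{21}2t_1^2$. Each of the ensuing rejected moves lowers $R$ by

$$p_i(R_i-f_{i+1})\le\Big(\frac{21}2+\frac{27}2\cdot\frac{25}{16}\Big)e^{-\tau/T_i}\le32e^{-\tau/T_i}.$$

By (4.1), $R$ stays in $[\frac{21}4t_1^2,\frac{21}2t_1^2]$ until move 6. Moves 3 and 4 are made at scales of at least $t_1$, so their conditions hold.

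The repetitions of move 5 stop at the latest when the scale is at most $t_1/2$. Since $(4/5)^4<\frac12$, there are at most $m+4$ of them. The final scale $t'$ satisfies $20t'^2\le\frac{21}2t_1^2$. Move 6 therefore starts a new cycle at the scale $\frac54t'<t_1<1$.

(3) *Counting.* We have $m\le1+\xi N/3+\ln(1/t)/\ln(5/4)$. In each cycle, choose $N$ so large that $2m+5\le\xi N$ and that at most $\xi N$ iterations precede the cycle. The $N$ initial expansions are then followed by at most $\nu N$ reductions. Since $\gamma_2\gamma_1^\nu=1$, the radius never falls below $25$, and all the prescribed steps are feasible.

During the repetitions of move 4, $\|g_k\|\ge\|z\|>6$. At the end of this stage, the proportion of iterations with $\|g_k\|<6$ is at most

$$1-\frac{\lfloor(\nu-\xi)N\rfloor}{(1+\nu+\xi)N}.$$

Along the cycles, $N\to\infty$, so this bound tends to $(1+2\xi)/(1+\nu+\xi)$. For small $\xi$, the limit is less than $\theta'$. □

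In this example $M_k$ is eventually constant, so $\theta$ cannot be increased in (3.3). Taking $\theta'<1$ also gives $\limsup\|g_k\|\ge6$. The maximum in Step 6 never changes the update, and the level set, definiteness and growth assumptions of [19, Theorem 1] all hold.

## 5. Conclusions

We have analyzed the Metropolis trust region method for arbitrary deterministic temperatures and symmetric Hessian approximations. For the untruncated test and runs with bounded iterates and radii, (3.4) is the exact counterpart of the classical condition (1.1). It allows a constant temperature when the matrices are bounded, and it gives the critical logarithmic schedule when they grow like $k^a$ with $0<a\le1$. For geometric cooling and bounded iterates, (1.1) implies that the iterations with small gradient have weighted lower density at least $\theta$, and this constant is optimal.

The necessity proof uses indefinite matrices, and the matrices in the two constructions are not generated by a quasi-Newton formula. A weaker condition may therefore suffice for positive definite matrices or for a particular update. For unbounded radii, we have proved only the sufficient condition of Theorem 1 and the equivalence in Corollary 3.1.
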